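\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hS}{\widehat S}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\allowdisplaybreaks

\title{On Global Optimality of Sequential Convex Approximations of Wasserstein Chance Constrained Programs:\\ Tight Rates from Every Feasible Start}
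\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distributionally robust chance constrained programs (DRCCPs) built from data are NP-hard. The sequential convex approximation (SCA) algorithm of Wang, Jiang, and Shen is known to approach critical points, yet in experiments it matches the global optimum. We bound its global optimality gap when the unknown true distribution has a convex value-at-risk, as in the classical log-concave models. Suppose there are $n$ variables and $N$ samples, the radius is $\theta$, and an adversary moves the samples by Wasserstein distance at most $\rho$. Put $\delta=n\log N/N$. Under regularity conditions and with high probability, the gap after $k$ iterations from any feasible point is at most of order
\[
\frac1{k\sqrt\theta}+\sqrt\theta+\sqrt{\frac{\delta}{\sqrt\theta}}+\sqrt{\frac\rho\theta},
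\]
with a dimension-free constant. We prove a matching lower bound for all four terms. For individual constraints with a curved value-at-risk and unperturbed data, which include Gaussian portfolio problems, SCA converges linearly to within $O(\delta^2/\theta^2)$ of the global optimum. At a small fixed radius, $O(\log N)$ convex programs therefore give an error of order $(n\log N/N)^2$.

\medskip\noindent\textbf{Keywords:} Distributionally Robust, Chance Constraints, Wasserstein, Sequential Convex Approximation, Global Convergence
\end{abstract}

\section{Introduction}

A distributionally robust chance constrained program (DRCCP) asks for the cheapest decision that is safe with probability $1-\eps$ under every distribution close to a reference distribution $\hP$:
\begin{equation}\label{drccp}
v^*=\min_{x\in\X}\Big\{c^\top x:\ \inf_{\mathbb Q:\,W(\mathbb Q,\hP)\le\theta}\mathbb Q\{g(x,\xi)\le0\}\ge1-\eps\Big\}.
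\end{equation}
Here $\eps\in(0,1)$, $\theta>0$, and $W$ is the type-1 Wasserstein distance on $(\R^m,\|\cdot\|_p)$.

We work in the setting of \citet{wjs}. The set $\X\subseteq\R^n$ is compact and convex. The constraint function is $g=\max_{i\in[I]}g_i$, where $g_i(x,\xi)=a_i(x)^\top\xi-b_i(x)$ and $a_i,b_i$ are affine. The dual norm $\nu(x):=\|a_i(x)\|_{p^*}$ does not depend on $i$. We also assume $\nu>0$ on $\X$.

Building on \citet{xie} and \citet{ckw}, Theorem~1 of \citet{wjs} shows that $x\in\X$ is feasible for \eqref{drccp} if and only if $G_1(x)\le G_2(x)$, where
\[
G_1(x):=\theta\nu(x)+\eps\,\hP\text{-}\CVaR_{1-\eps}[g(x,\xi)],\qquad
G_2(x):=\eps\,\hP\text{-}\CVaR_{1-\eps}[g(x,\xi)_+].
\]
Both functions are convex. Their sequential convex approximation (SCA) algorithm repeatedly linearizes $G_2$, and under a constraint qualification its cluster points are critical points. This says nothing about the distance to $v^*$. In their experiments with individual constraints, however, SCA agrees with the exact mixed-integer optimum to the reported precision. This paper determines how close to $v^*$ the algorithm gets, and how fast.

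\subsection{Literature Review}

With an empirical reference distribution, DRCCP~\eqref{drccp} is NP-hard \citep{xa}. Its exact formulations \citep{xie,ckw} have a binary variable for each sample. The CVaR approximation \citep{ns} and ALSO-X\# \citep{jx} are tractable but can be far from optimal.

Difference-of-convex methods for chance constraints were introduced by \citet{hyz} and developed further by \citet{clp}, \citet{wjkb}, and \citet{ljj}. Their guarantees concern stationary points or local minimizers. \citet{plw} point out that sampling creates artificial local minima even when the true feasible region is convex, and they propose smoothing as a remedy. Their consistency theorem applies to global solutions. We know of no earlier bound on the global gap of SCA for \eqref{drccp}.

The true chance constraint is convex in two classical cases. One is log-concave right-hand side uncertainty \citep{prekopa}. The other is an individual constraint with symmetric log-concave coefficients \citep{lls}, which rests on the floating body theorem of \citet{mr}; see also \citet{bobkov}. \citet{sj} prove convexity of DRCCPs with certain Gaussian or log-concave reference distributions. These results do not cover an empirical reference distribution.

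The closest result on the absence of bad stationary points is due to \citet{hw}. They show that a related Wasserstein classification model has a unique stationary point under a spherically symmetric population distribution.

Several of our tools come from elsewhere. Passing from a population problem to its sample version is a standard strategy in nonconvex statistics \citep{lw,bwy,mbm}. The gradient of a quantile is known to be a conditional expectation \citep{gls,hong}. The remainder estimate in Section~\ref{sec:fast} is of the type introduced by \citet{bahadur}. One of our lower bounds uses unusually crowded short intervals, as in the law of \citet{er}.

\subsection{Motivation}

The next example is nonconvex only because it is built from a sample.

\begin{example}\label{ex:loc}
A demand $D$, uniform on $[0,1]$, arises at an independent location $L\in\{0,\dots,K\}$. Location $0$ has probability $p_0=1/2$, and the others have probability $p_i=1/(2K)$. The capacities satisfy $x_0\in[0.65,0.85]$ and $x_i\in[0.7,0.8]$ for $i\ge1$. Let $\xi=(D,e_L)$, where $e_L$ is a unit vector. Take $g(x,\xi)=D-x_L$, $p=1$, and $\eps=1/4$, so that $\nu\equiv1$. For $\tau\in(0,1]$, the cost is
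\[
c^\top x=\bar x+\frac{\tau}{2K}\sum_{i\ge1}x_i,\qquad\text{where }\bar x:=\sum_{i\ge0}p_ix_i .
\]
For $\alpha\in[0.2,0.3]$, the $(1-\alpha)$-quantile of $g(x,\xi)$ is $1-\alpha-\bar x$. The true problem is thus a linear program, and its solution has $x_i=0.7$ for $i\ge1$. In a sample, a cluster of demands at location $i$ can stop a local method from lowering $x_i$. \hfill$\diamond$
\end{example}

The radius controls this effect. Near a point $x$ where it is active, the constraint $G_1\le G_2$ depends only on the scenarios in a margin of width about $\sqrt\theta$ next to the unsafe region. To first order, SCA replaces the constraints of these scenarios by their average. Under the true distribution, this average is a tangent to the value-at-risk. If the value-at-risk is convex, the tangent is valid on all of $\X$. Each subproblem then contains a step toward a nearly optimal point, however far away that point is. Our proofs quantify the length of this step.

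\subsection{Summary of Contributions}

\begin{itemize}
\item[(i)] We prove a global convergence rate for SCA, with its subproblems unchanged, from every feasible start (Theorem~\ref{thm:main}). It covers individual and joint constraints and adversarially perturbed data. The iteration count does not depend on $n$, $m$, or $N$.
\item[(ii)] When the value-at-risk is curved, we prove linear convergence to within $O((n\log N/(N\theta))^2)$ of the optimum of the nonconvex problem \eqref{drccp} (Theorem~\ref{thm:fast}).
\item[(iii)] We show that the rate in (i) is tight up to a constant factor in the iteration count, dimension, sample size, radius, and perturbation size (Theorem~\ref{thm:lower}).
\end{itemize}

\noindent\textbf{Organization.} Sections~\ref{sec:main}, \ref{sec:fast}, and~\ref{sec:lower} treat (i), (ii), and (iii). The appendices verify the assumptions for log-concave data and prove the concentration bounds.

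\medskip\noindent\textbf{Notation.} We write $t_+=\max\{t,0\}$, $\I$ for an indicator, $\one$ for the all-ones vector, and $|J|$ for the length of an interval $J$. The $(1-\alpha)$-quantile of $V$ is $\VaR_{1-\alpha}(V)$, and
\[
\alpha\,\CVaR_{1-\alpha}(V)=\min_{z\in\R}\{\alpha z+\E(V-z)_+\}=\int_0^\alpha\VaR_{1-u}(V)\,du ,
\]
with the minimum attained at the quantile. The range of the cost is $\bar M:=\max_\X c^\top x-\min_\X c^\top x$. The letter $C$ denotes constants that may change from line to line. They depend only on $\eps$, $I$, and the number $\kappa$ introduced below. We write $a\asymp b$ if $b/C\le a\le Cb$.

\section{Global Convergence of the SCA Algorithm}\label{sec:main}

\subsection{The Algorithm and the Data Model}

A \emph{linearization} of $G_2$ at $x$ is an affine function $\ell\le G_2$ with $\ell(x)=G_2(x)$. From a feasible $x^{(0)}$, the SCA algorithm computes
\begin{equation}\label{sca}
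x^{(k+1)}\in\arg\min_{x\in\X}\{c^\top x:\ G_1(x)\le\ell_k(x)\},
\end{equation}
where $\ell_k$ is any linearization of $G_2$ at $x^{(k)}$. The iterates are feasible and their costs do not increase.

Let $\PP$ be the true distribution, with a finite first moment. Let $\PP_N$ be the empirical distribution of $N\ge3$ independent samples. The reference $\hP$ is any finitely supported distribution with $W(\hP,\PP_N)\le\rho$. The usual choice $\hP=\PP_N$ has $\rho=0$. The three expectations are $\E$, $\E_N$, and $\hE$. Put
\[
\delta:=\frac{n\log N}N,\qquad \eta:=\sqrt\theta+\sqrt{\frac\delta{\sqrt\theta}}+\sqrt{\frac\rho\theta}.
\]
Define the true quantile and the normalized constraint values by
\[
q_x(\alpha):=\PP\text{-}\VaR_{1-\alpha}[g(x,\xi)],\qquad
Z^x_i:=\frac{g_i(x,\xi)-q_x(\eps)}{\nu(x)},\qquad M^x:=\max_iZ_i^x .
\]
Fix $\kappa\ge1$ with $\mathcal A:=[\eps-1/\kappa,\eps+1/\kappa]\subset(0,1)$.

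\begin{assumption}\label{as:convex}
\textup{(a)} The map $x\mapsto q_x(\alpha)$ is convex on $\X$ for each $\alpha\in\mathcal A$.
\textup{(b)} We have $\nu(x)\le\kappa\nu(y)$ for all $x,y\in\X$, and some $x^\circ\in\X$ has $q_{x^\circ}(\eps)\le-\nu(x^\circ)/\kappa$.
\end{assumption}

\begin{assumption}\label{as:reg}
For all $x,y\in\X$:
\begin{itemize}
\item[\textup{(a)}] $\E\exp(\|Z^y\|_\infty/\kappa)\le2$;
\item[\textup{(b)}] $\E[\I\{U\in J\}\exp(\|Z^y\|_\infty/\kappa)]\le\kappa|J|$ for every interval $J$ and every $U$ of the form $Z_i^x$ or $Z_i^x-Z_j^x$ with $i\ne j$;
\item[\textup{(c)}] $|q_x(\alpha)-q_x(\alpha')|\le\kappa\nu(x)|\alpha-\alpha'|$ for $\alpha,\alpha'\in\mathcal A$.
\end{itemize}
\end{assumption}

Assumption~\ref{as:convex} asks for a convex true problem with a Slater point. Assumption~\ref{as:reg} asks for light tails and two-sided density bounds. The algorithm uses neither $\PP$ nor $\kappa$. The next result is proved in Appendix~\ref{app:lc}.

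\begin{proposition}\label{prop:lc}
Let $\PP$ be log-concave. Suppose that, for all $x\in\X$ and $i\neq j$, the standard deviations of $g_i(x,\xi)$ and $(g_i-g_j)(x,\xi)$ lie in $[\nu(x)/\kappa_0,\kappa_0\nu(x)]$, and that $\|(g_i-g_j)(x,\xi)\|_{L^2}\le\kappa_0\nu(x)$. Then Assumption~\ref{as:reg} holds with $\kappa$ depending only on $\eps$, $I$, and $\kappa_0$. Assumption~\ref{as:convex}(a) also holds in either of these cases:
\begin{itemize}
\item[\textup{(i)}] every $a_i$ is constant;
\item[\textup{(ii)}] $I=1$, $\eps<1/2$, and $\PP$ has a density that is symmetric about its mean.
\end{itemize}
\end{proposition}

\subsection{A Step toward Any Safe Decision}

Let $S_x(z):=\PP\{M^x>z\}$ and $r_0:=1/(I\kappa^2)$. By Assumption~\ref{as:reg}(b), $M^x$ has a density bounded by $I\kappa$, and the index $i^*$ attaining $M^x$ is almost surely unique. Hence $S_x(0)=\eps$ and $S_x([-r_0,r_0])\subseteq\mathcal A$. Adding Assumption~\ref{as:reg}(c) gives
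\begin{equation}\label{dens}
|z-z'|/\kappa\le|S_x(z)-S_x(z')|\le I\kappa|z-z'|\qquad\text{for }z,z'\in[-r_0,r_0].
\end{equation}

For the reference distribution, let $\hS_x(z):=\hP\{M^x>z\}$ and define
\[
\beta_x:=-\frac{q_x(\eps)}{\nu(x)},\qquad
\gamma_x:=\hP\text{-}\VaR_{1-\eps}[M^x],\qquad
\Theta(x):=\int_{\gamma_x}^{\beta_x}\big(\eps-\hS_x(z)\big)\,dz .
\]
We drop the index $x$ when it is clear. Note that $g(x,\xi)/\nu(x)=M-\beta$, and that $\gamma$ maximizes the last integral among all lower limits. For $V\in\R^I$, put $h_z(V):=(\max_iV_i-z)_+$.

If $\gamma\ge\beta$, the two CVaR terms in $G_1$ and $G_2$ coincide and $x$ is infeasible. If $\gamma<\beta$, then $G_2(x)=\nu(x)\hE h_\beta(Z)$ and
\begin{equation}\label{budget}
\frac{G_1(x)-G_2(x)}{\nu(x)}=\theta+\eps(\gamma-\beta)+\hE[h_\gamma(Z)-h_\beta(Z)]=\theta-\Theta(x).
\end{equation}
So $x$ is feasible if and only if $\gamma<\beta$ and $\Theta(x)\ge\theta$. We call $\{\gamma<M\le\beta\}$ the \emph{margin} of $x$.

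The first lemma bounds the SCA constraint along a segment, for every choice of linearization. Given $x,y\in\X$ and $\mu>0$, put
\begin{equation}\label{step}
\lambda:=\frac{\mu\nu(x)}{\nu(y)+\mu\nu(x)},\qquad x_\lambda:=(1-\lambda)x+\lambda y,\qquad\omega:=(1-\lambda)\nu(x).
\end{equation}

\begin{lemma}\label{lem:sur}
Let $x$ be feasible, let $\ell$ be a linearization of $G_2$ at $x$, and let $Y=Z^y-s\one$ with $s\le\beta_y$. For every $z\in\R$,
\[
\frac{(G_1-\ell)(x_\lambda)}\omega\le\theta(1+\mu)+\eps(z-\beta)+\hE\big[h_z(Z+\mu Y)-2h_\beta(Z)+h_\beta(Z-\mu Y)\big].
\]
\end{lemma}

\begin{proof}
Let $s'=\beta_y-s\ge0$. Since $\lambda\nu(y)=\mu\omega$, we have $\nu(x_\lambda)\le(1+\mu)\omega$ and $g_i(x_\lambda,\xi)/\omega=Z_i-\beta+\mu Y_i-\mu s'$. The minimization formula for CVaR gives
\[
G_1(x_\lambda)/\omega\le\theta(1+\mu)+\eps(z-\beta-\mu s')+\hE h_z(Z+\mu Y).
\]
By linear programming duality, $G_2(\cdot)$ is the maximum of $\hE\sum_i\pi_i(\xi)g_i(\cdot,\xi)$ over the polytope of weights $\pi\ge0$ with $\sum_i\pi_i\le1$ and $\hE\sum_i\pi_i\le\eps$. Thus $\ell$ has this form for some $\pi$ that is optimal at $x$. For this $\pi$,
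\[
\hE\sum_i\pi_i(Z_i-\beta)=\hE h_\beta(Z),\qquad
\hE\sum_i\pi_i(Z_i-\beta-\mu Y_i)\le\hE h_\beta(Z-\mu Y).
\]
Therefore $\ell(x_\lambda)/\omega\ge2\hE h_\beta(Z)-\hE h_\beta(Z-\mu Y)-\eps\mu s'$. Subtracting proves the claim.
\end{proof}

Convexity turns an average over a margin into a global inequality.

\begin{lemma}\label{lem:tan}
Let $x,y\in\X$ and $-r_0\le\gamma\le\beta\le r_0$, and let $T(\cdot):=\int_{S_x(\beta)}^{S_x(\gamma)}q_{\cdot}(\alpha)\,d\alpha$. Then
\[
\E\big[\I\{\gamma<M^x\le\beta\}\,g_{i^*}(y,\xi)\big]=T(x)+\nabla T(x)^\top(y-x)\le T(y).
\]
\end{lemma}

\begin{proof}
The function $y\mapsto\int_0^\alpha q_y(u)\,du$ is convex on $\R^n$. It lies below $y\mapsto\alpha q_x(\alpha)+\E(g(y,\xi)-q_x(\alpha))_+$, with equality at $x$. This majorant is differentiable at $x$, because ties have probability zero. Hence the convex function is differentiable at $x$ with the same gradient. Its tangent at $x$, evaluated at $y$, is $\E[\I\{g(x,\xi)>q_x(\alpha)\}g_{i^*}(y,\xi)]$.

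Subtracting these tangents for $\alpha=S_x(\gamma)$ and $\alpha=S_x(\beta)$ gives the equality. The inequality holds because $T$ is convex on $\X$.
\end{proof}

We next compare $\hP$ with $\PP$. Let $Z=Z^x$, and let $Y$ be either $\one$ or $Z^y-s\one$ with $y\in\X$ and $s\in[0,1]$. For $\mu\in(0,1]$, $\gamma\in[-2,2]$, and $\beta\in[\gamma,2]\cup\{\infty\}$, define
\begin{equation}\label{phi}
\varphi:=h_\gamma(Z+\mu Y)-h_\gamma(Z)+h_\beta(Z-\mu Y)-h_\beta(Z),\qquad\text{with }h_\infty:=0 .
\end{equation}
The following lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
\textup{(a)} For finite $\beta$, $\big|\E\varphi-\mu\,\E[\I\{\gamma<M\le\beta\}Y_{i^*}]\big|\le C\mu^2$.

\textup{(b)} If $\delta\le1$, there is an event $\mathcal E$ of probability at least $1-\frac35N^{-n}$ on which the following holds for all the parameters above with $\mu\ge1/N$:
\[
\hE\|Y\|_\infty\le C+\rho,\qquad
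|\hE\varphi-\E\varphi|\le C\mu\Big(\sqrt{(\min\{1,\beta-\gamma\}+\mu)\,\delta}+\delta\Big)+6\rho .
\]
\end{lemma}

It follows that every feasible point has a wide margin.

\begin{lemma}\label{lem:margin}
Suppose that $\mathcal E$ holds and $\eta$ is below a small constant. For every $x\in\X$:
\begin{itemize}
\item[\textup{(a)}] $\sup_{|z|\le1}|\hS(z)-S(z)|+|\gamma|\le C(\sqrt\delta+\sqrt\rho)\le C\eta$;
\item[\textup{(b)}] if $x$ is feasible, then $\beta-\gamma\ge\sqrt\theta/C$;
\item[\textup{(c)}] if $\beta\ge C_0\eta$ for a suitable constant $C_0$, then $|\gamma|\le\beta$ and $\Theta(x)-\theta\ge\min\{\beta,r_0\}^2/(4\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $Y=\one$, thresholds $z$ and $\infty$, and $\mu=\sqrt\delta+\sqrt\rho$ in \eqref{phi}. Then $\mu\I\{M>z\}\le\varphi\le\mu\I\{M>z-\mu\}$ and $|\hE\varphi-\E\varphi|\le C\mu^2$. Applying this at $z$ and $z+\mu$ bounds $|\hS(z)-S(z)|$, since $S$ is Lipschitz. The bound on $\gamma$ follows from \eqref{dens}.

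(b) We may assume $\beta-\gamma\le\sqrt\theta$. Since $\hP\{M\ge\gamma\}\ge\eps$,
\[
\theta\le\Theta(x)\le(\beta-\gamma)\,\hP\{\gamma\le M\le\gamma+\sqrt\theta\}.
\]
Take $Y=\one$, thresholds $\gamma$ and $\gamma+\sqrt\theta$, and $\mu=\sqrt\theta\ge\delta$. Then $0\le\varphi\le\mu$, $\varphi=\mu$ on the last event, and $\varphi$ vanishes unless $M$ lies in an interval of length $3\sqrt\theta$. Lemma~\ref{lem:conc} gives $\hE\varphi\le C\theta$. So the last probability is at most $C\sqrt\theta$.

(c) Let $b=\min\{\beta,r_0\}$. For large $C_0$ we have $b>|\gamma|$, and
\[
\Theta(x)\ge\int_0^b(\eps-\hS(z))\,dz\ge\frac{b^2}{2\kappa}-C\eta b .
\]
The claim follows because $\theta\le\eta^2$.
\end{proof}

We can now show that every subproblem contains a step toward every decision that is safe under $\PP$ with some slack.

\begin{proposition}\label{prop:step}
There are constants $C_1$ and $\eta_0>0$ such that the following holds on $\mathcal E$. Let $\eta\le\sigma\le\eta_0$ and $\mu=\sigma\sqrt\theta$. Let $x$ be feasible, let $\ell$ be a linearization of $G_2$ at $x$, and let $y\in\X$ satisfy $\beta_y\ge C_1\sigma$. Then $(G_1-\ell)(x_\lambda)\le-\omega\mu^2$.
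\end{proposition}

\begin{proof}
Put $s=C_1\sigma$ and $Y=Z^y-s\one$. We will take $\eta_0\le1/C_1$, so that $s\le1$ and the constants $C$ below do not depend on $C_1$. Lemma~\ref{lem:sur} with $z=\gamma$, together with \eqref{budget}, gives
\begin{equation}\label{total}
(G_1-\ell)(x_\lambda)/\omega\le\theta-\Theta(x)+\mu\theta+\hE\varphi .
\end{equation}
If $\beta>r_0$, we use $|\varphi|\le2\mu\|Y\|_\infty$ and Lemma~\ref{lem:margin}(c). The right side is then at most $-r_0^2/(4\kappa)+C\mu\le-\mu^2$.

Now let $\beta\le r_0$, and put $t=\beta-\gamma$. By Lemma~\ref{lem:tan}, Assumption~\ref{as:reg}(c), and \eqref{dens},
\[
\E[\I\{\gamma<M\le\beta\}Y_{i^*}]\le\int_{S(\beta)}^{S(\gamma)}\Big(\frac{q_y(\alpha)-q_y(\eps)}{\nu(y)}-s\Big)d\alpha\le Ct\beta_+-\frac{st}\kappa .
\]
From $\eta\le\sigma$ and Lemma~\ref{lem:margin}(b),
\[
\sqrt\theta\le\sigma,\qquad\delta\le\sigma^2\sqrt\theta,\qquad\rho\le\sigma^2\theta,\qquad\sqrt\theta\le Ct .
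\]
In particular $\mu\ge\delta\ge1/N$. Each of $\mu\theta$, $\mu^2$, $\mu\sqrt{(t+\mu)\delta}$, $\mu\delta$, and $\rho$ is at most $C\mu t\sigma$. By Lemma~\ref{lem:conc}, the right side of \eqref{total} is at most
\[
\big[\theta-\Theta(x)+C\mu t\beta_+\big]+\mu t\sigma\,(C-C_1/\kappa).
\]
If $\beta\le C_0\eta$, the bracket is at most $C\mu t\sigma$, because $x$ is feasible. Otherwise $t\le2\beta$, and Lemma~\ref{lem:margin}(c) makes the bracket nonpositive for small $\eta_0$. Since $t\ge\sqrt\theta/C$, a large $C_1$ makes the total at most $-\mu\sigma\sqrt\theta=-\mu^2$.
\end{proof}

\subsection{The Global Rate}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:convex} and~\ref{as:reg} hold. With probability at least $1-N^{-n}$, simultaneously for all $\theta$, $\rho$, and $\hP$, every run of SCA~\eqref{sca} from a feasible point satisfies
\[
c^\top x^{(k)}-v^*\le C\bar M\left(\frac1{k\sqrt\theta}+\sqrt\theta+\sqrt{\frac{n\log N}{N\sqrt\theta}}+\sqrt{\frac\rho\theta}\right)\qquad\text{for all }k\ge1 .
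\]
The constant $C$ depends only on $\eps$, $I$, and $\kappa$.
\end{theorem}

\begin{proof}
The claim is trivial unless $\bar M>0$ and $\eta\le\eta_0$. We work on $\mathcal E$. Let $x^*$ solve \eqref{drccp}, and put $\bar\nu=\max_\X\nu$. Since $\beta_{x^*}\ge\gamma_{x^*}\ge-C\eta$, we have $q_{x^*}(\eps)\le C\eta\bar\nu$. Also $q_{x^\circ}(\eps)\le-\bar\nu/\kappa^2$.

Choose a large constant $C_2\ge1/\eta_0$. For $\sigma\in[\eta,1/C_2]$, consider
\[
y=(1-C_2\sigma)x^*+C_2\sigma x^\circ .
\]
Convexity gives $\beta_y\ge C_1\sigma$, and clearly $c^\top y\le v^*+C_2\sigma\bar M$. By Proposition~\ref{prop:step} with $x=x^{(k)}$, the point $x_\lambda$ is feasible for subproblem \eqref{sca}. Here $\lambda\ge\sigma\sqrt\theta/(2\kappa)$.

Let $e_k=(c^\top x^{(k)}-v^*)/\bar M\le1$. We have shown that $e_{k+1}\le e_k-\lambda(e_k-C_2\sigma)$. As long as $e_k\ge2C_2\eta$, we may take $\sigma=e_k/(2C_2)$, which gives
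\[
e_{k+1}\le e_k-\frac{\sqrt\theta}{8\kappa C_2}\,e_k^2 .
\]
Then $1/e_k$ grows by at least $\sqrt\theta/(8\kappa C_2)$ in each such step. As $e_k$ is nonincreasing, $e_k\le\max\{2C_2\eta,\ 8\kappa C_2/(k\sqrt\theta)\}$.
\end{proof}

The guarantee can also be stated in terms of risk levels. Let $v(\alpha):=\inf\{c^\top x:x\in\X,\ \PP\{g(x,\xi)>0\}\le\alpha\}$ be the optimal value of the true problem.

\begin{corollary}\label{cor:risk}
Suppose that Assumptions~\ref{as:convex}(a) and~\ref{as:reg} hold and $\eta\le\eta_0$. Let $\bar v$ be the limiting cost of an SCA run, or the cost of a critical point or local minimizer of \eqref{drccp}. On $\mathcal E$,
\[
v(\eps+C\eta)\le v^*\le\bar v\le v(\eps-C\eta).
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:step} does not use Assumption~\ref{as:convex}(b). Every feasible $x$ has $\beta_x\ge-C\eta$, so its true risk $S_x(\beta_x)$ is at most $\eps+C\eta$. This gives the first inequality.

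If $y$ has true risk at most $\eps-I\kappa C_1\eta$, then $\beta_y\ge C_1\eta$. Proposition~\ref{prop:step} gives $c^\top x^{(k+1)}\le(1-\lambda)c^\top x^{(k)}+\lambda c^\top y$, with $\lambda$ bounded away from zero. Hence the limiting cost is at most $c^\top y$.

A critical point satisfies the KKT conditions of one of its own convex subproblems. A local minimizer of \eqref{drccp} is a local minimizer of each of its own subproblems. Either point therefore defines a constant SCA run.
\end{proof}

Theorem~\ref{thm:main} has three further consequences.
\begin{itemize}
\item[(i)] Randomness enters only through Lemma~\ref{lem:conc}(b). If $W(\hP,\PP)\le\rho$, that lemma holds with $\delta=0$ for all $\mu$, and so does the theorem. SCA is thus nearly optimal whenever a small ambiguity set contains such a $\PP$ deep in its interior.
\item[(ii)] Take $\rho=0$ and $\theta=\delta^{2/3}$. After $\lceil\delta^{-2/3}\rceil$ iterations the gap is $O(\bar M\delta^{1/3})$. The output stays feasible for every smaller radius, including zero. It has the same gap bound there, because the proof uses only $\beta_{x^*}\ge\gamma_{x^*}$.
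\item[(iii)] \citet{wjs} show that neither SCA nor ALSO-X\# dominates the other. Under our assumptions, no method that returns feasible points can beat the limit of SCA by more than $C\bar M\eta$.
\end{itemize}

\section{Linear Convergence below the Sampling Error}\label{sec:fast}

Proposition~\ref{prop:step} steps toward decisions that are safe under $\PP$, so it cannot resolve differences below the sampling error $\sqrt\delta$. Curvature lets us step toward the optimum of the empirical problem itself. For $I=1$, we move the mean of $\xi$ into $b_1$ and put $Q_\alpha(v):=\PP\text{-}\VaR_{1-\alpha}(v^\top\xi)$.

\begin{assumption}\label{as:curv}
We have $I=1$ and $p=2$. The distribution $\PP$ is log-concave, with mean zero and covariance eigenvalues in $[1/\kappa,\kappa]$. For $\alpha,\alpha'\in\mathcal A$, the function $Q_\alpha$ is differentiable away from zero, and all unit vectors $v,v'$ satisfy
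\begin{gather*}
Q_\alpha(v')-\nabla Q_\alpha(v)^\top v'\ge\|v-v'\|_2^2/\kappa,\\
\|\nabla Q_\alpha(v)\|_2\le\kappa,\qquad\|\nabla Q_\alpha(v)-\nabla Q_{\alpha'}(v)\|_2\le\kappa|\alpha-\alpha'| .
\end{gather*}
\end{assumption}

For a Gaussian or other elliptical log-concave law with covariance $\Sigma$, we have $Q_\alpha(v)=z_\alpha\|\Sigma^{1/2}v\|_2$, where $z_\alpha$ is a quantile of a standardized marginal. If $\eps<1/2$, Assumption~\ref{as:curv} then holds with $\kappa$ depending only on $\eps$ and the extreme eigenvalues of $\Sigma$.

\begin{theorem}\label{thm:fast}
Suppose that Assumptions~\ref{as:convex}(b) and~\ref{as:curv} hold and $\hP=\PP_N$. There is a constant $C$, depending only on $\eps$ and $\kappa$, such that the following holds with probability at least $1-N^{-n}$. If $C\delta^{2/3}\le\theta\le1/C$, every run of SCA from a feasible point satisfies
\[
c^\top x^{(k)}-v^*\le\bar M\exp\big(-k\sqrt\theta/C\big)+C\bar M\Big(\frac{n\log N}{N\theta}\Big)^2\qquad\text{for all }k\ge1 .
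\]
\end{theorem}

\begin{proof}
Each $Q_\alpha$ is a maximum of linear functions, so Assumption~\ref{as:convex}(a) holds. Assumption~\ref{as:reg} follows from Proposition~\ref{prop:lc} after enlarging $\kappa$. We work on $\mathcal E$. Put
\[
\mu=c_1\sqrt\theta,\qquad\zeta=C_3\,\delta^2/\theta^{3/2}.
\]
We first choose small constants $b_0\le r_0/2$ and $c_1\le1/2$, and then a large $C_3$. Finally, we make $\theta$ and $\delta/\theta^{3/2}$ small, which also makes $\eta$ and $\zeta/\theta$ small. The proof has five parts.

\medskip\noindent\textbf{Part 1: a target point.}
Apply Proposition~\ref{prop:step} to $x^*$ and $x^\circ$ with the constant $\sigma=\min\{\eta_0,1/(\kappa C_1)\}$. At a fraction $O(\sqrt\theta)$ of the way to $x^\circ$, the convex function $G_1-\ell$ is at most $-\theta\bar\nu/C$. It is nonpositive at $x^*$. Shortening this step by the factor $C\zeta/\theta\le1$ and using $\ell\le G_2$, we obtain a feasible $y$ with
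\begin{equation}\label{target}
\Theta(y)\ge\theta+\zeta,\qquad c^\top y\le v^*+C\bar M\zeta/\sqrt\theta .
\end{equation}
We will show that $(G_1-\ell)(x_\lambda)\le0$ for every feasible $x$ and every linearization $\ell$ at $x$, with $x_\lambda$ as in \eqref{step}. Since $\lambda\ge\mu/(2\kappa)$, the theorem then follows from \eqref{target}.

\medskip\noindent\textbf{Part 2: a second difference.}
Write $Z,\gamma,\beta$ for the quantities at $x$, and put $Z'=Z^y$ and $\gamma'=\gamma_y$. Choose $\beta'\in(\gamma',\beta_y]$ with $\int_{\gamma'}^{\beta'}(\eps-\hS_y)=\theta+\zeta$. Lemma~\ref{lem:margin}(a) and \eqref{dens} give
\[
|\gamma|+|\gamma'|\le C\sqrt\delta,\qquad\beta'\asymp\sqrt\theta,\qquad\beta\ge\sqrt\theta/C .
\]
Let $A=Z-\gamma$, $A'=Z'-\gamma'$, $B=Z-\beta$, and $B'=Z'-\beta'$. Apply Lemma~\ref{lem:sur} with $Y=B'$ and $z=\gamma+\mu(\gamma'-\beta')$. With $s_x:=\Theta(x)-\theta\ge0$, it gives
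\begin{equation}\label{second}
(G_1-\ell)(x_\lambda)/\omega\le-s_x-\mu\zeta+\E_N\chi,
\end{equation}
where
\[
\chi:=\big[(A+\mu A')_+-A_+-\mu A'_+\big]+\big[(B-\mu B')_+-B_++\mu B'_+\big].
\]
If $\beta>b_0$, then $s_x\ge b_0^2/(4\kappa)$ and $\E_N\chi\le C\mu$, and we are done. Assume from now on that $\beta\le b_0$.

Let $v=a_1(x)/\nu(x)$ and $v'=a_1(y)/\nu(y)$. Put
\[
d=\|v-v'\|_2,\qquad r=d+|\gamma-\gamma'|+|\beta-\beta'| .
\]
Lemma~\ref{lem:second} in Appendix~\ref{app:conc} shows the following, outside an event of probability $\frac25N^{-n}$ and uniformly in all parameters:
\begin{gather}
\E_N\chi\le\mu\Phi+C\mu^2r^2+C\mu r\big(\sqrt{r\delta}+\delta\big)+CN^{-6},\label{chi}\\
\big|(\E_N-\E)[(Z-z)_+-(Z'-z')_+]\big|\le C\sqrt\delta\,(d+|z-z'|)+CN^{-6}\quad\text{for }|z|,|z'|\le1 .\label{lip}
\end{gather}
Here $\Phi:=\E\big[A'\I\{A>0\}-A'_+-B'\I\{B>0\}+B'_+\big]$.

\medskip\noindent\textbf{Part 3: curvature.}
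Let $\alpha=S_x(\beta)$ and $\alpha_1=S_x(\gamma)$, so that $\alpha_1-\alpha\asymp\beta$. Put $\bar Q_u=Q_u-Q_\eps$. Then $\beta=\bar Q_\alpha(v)$ and $\gamma=\bar Q_{\alpha_1}(v)$. Define the matching quantiles of $Z'$ and their mismatch by
\[
\beta''=\bar Q_\alpha(v'),\qquad\gamma''=\bar Q_{\alpha_1}(v'),\qquad\Delta=\beta''-\beta' .
\]
We have $\beta''\asymp\beta$, $|\gamma''|\le C\sqrt\delta$, and $r\le C(d+|\gamma'-\gamma''|+|\Delta|)$. With $\psi(z)=\E(Z'-z)_+$,
\[
\Phi=\E[Z'\I\{\gamma<Z\le\beta\}]-[\alpha_1\gamma'+\psi(\gamma')]+[\alpha\beta'+\psi(\beta')].
\]
The function $z\mapsto\alpha z+\psi(z)$ attains its minimum $\int_0^\alpha\bar Q_u(v')\,du$ at $\beta''$. The same holds for $\alpha_1$ and $\gamma''$. The second derivative of $\psi$ is the density of $Z'$, which is controlled by \eqref{dens}. By the equality in Lemma~\ref{lem:tan} and Assumption~\ref{as:curv},
\[
\E[Z'\I\{\gamma<Z\le\beta\}]-\int_\alpha^{\alpha_1}\bar Q_u(v')\,du
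=\int_\alpha^{\alpha_1}\big(\nabla Q_u(v)^\top v'-Q_u(v')\big)du\le-\frac{\beta d^2}C .
\]
Consequently,
\begin{equation}\label{curv}
\Phi\le-\frac{\beta d^2+(\gamma'-\gamma'')^2}C+C\Delta^2\le-\frac{\beta r^2}C+C\Delta^2 .
\end{equation}

\medskip\noindent\textbf{Part 4: the mismatch.}
For $|a-\eps|\le C\sqrt\delta$, let
\[
f_x(a)=\int_{\bar Q_a(v)}^{\bar Q_\alpha(v)}(\eps-\hS_x(z))\,dz,
\]
and define $f_y(a)$ in the same way from $v'$ and $\hS_y$. With $S_x$ in place of $\hS_x$, the integral equals
\[
(\eps-a)(Q_\alpha-Q_a)(v)+\int_\alpha^a(Q_\alpha-Q_u)(v)\,du .
\]
By Assumption~\ref{as:curv}, this expression is $C\beta^2$-Lipschitz in $v$. Adding the sampling error \eqref{lip} gives
\[
|f_x(a)-f_y(a)|\le C(\beta^2+\sqrt\delta)d+CN^{-6}.
\]
The maximum of $f_x$ is $\Theta(x)=\theta+s_x$. The maximum of $f_y$ is $\theta+\zeta+\int_{\beta'}^{\beta''}(\eps-\hS_y)$. Between $\beta'$ and $\beta''$ we have $\eps-\hS_y(z)\ge z/\kappa-C\sqrt\delta\ge z/C$. So the last integral has absolute value at least $\beta|\Delta|/C$. Comparing the two maxima and using $N^{-6}\le\zeta$,
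\[
\beta|\Delta|\le C\big(s_x+\zeta+(\beta^2+\sqrt\delta)d\big).
\]
We also have $|\Delta|\le C\beta$. Considering which of the three terms is largest, we obtain
\begin{equation}\label{mis}
\Delta^2\le Cs_x+C\zeta^2/\theta+C(\beta^2+\delta/\theta)r^2 .
\end{equation}

\medskip\noindent\textbf{Part 5: conclusion.}
Insert \eqref{chi}, \eqref{curv}, and \eqref{mis} into \eqref{second}. By our choices, $\beta^2$, $\delta/\theta$, and $\mu$ are small multiples of $\beta$. Also $C\mu\le1$ and $C\zeta/\theta\le1/2$. Therefore
\[
\frac{(G_1-\ell)(x_\lambda)}{\omega}\le\mu\Big(-\frac\zeta2-\frac{\sqrt\theta\,r^2}C+Cr^{3/2}\sqrt\delta+Cr\delta\Big)+CN^{-6}.
\]
By Young's inequality, the three terms containing $r$ sum to at most $C\delta^2/\theta^{3/2}$. Moreover, $N^{-6}\le\mu\delta^2/(c_1\theta^{3/2})$. The right side is thus nonpositive for large $C_3$.
\end{proof}

For a fixed $\theta\le1/C$, Theorem~\ref{thm:fast} gives a gap of $O(\delta^2)$ after $O(\log N)$ iterations. This is the fourth power of the sampling error $\sqrt\delta$. It shows how SCA can agree with an exact solver to many digits after few iterations. Our constants are not sharp enough to certify the particular runs of \citet{wjs}, and we do not prove that the term $\delta^2/\theta^2$ is tight.

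\section{Tightness of the Global Rate}\label{sec:lower}

No term of Theorem~\ref{thm:main} can be improved under its assumptions. In the next statement, the conditions $\theta\ge\delta^2$, $\rho\le\theta$, and $k\ge\theta^{-1/2}$ say only that the corresponding terms are at most one.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa,n_0,\theta_0,c_0>0$ with the following property. Let $\eps=1/4$, $I=1$, and $p=1$. Suppose that
\[
n_0\le n\le\sqrt N,\qquad\delta^2\le\theta\le\theta_0,\qquad0\le\rho\le\theta,\qquad k\ge\theta^{-1/2}.
\]
Then there is an instance with $n$ variables, satisfying Assumptions~\ref{as:convex} and~\ref{as:reg}, for which the following holds with probability $1-o(1)$ as $N\to\infty$. For some $\hP$ with $W(\hP,\PP_N)\le\rho$, some run of SCA from a feasible point has
\[
c^\top x^{(k)}-v^*\ge c_0\bar M\left(\frac1{k\sqrt\theta}+\sqrt\theta+\sqrt{\frac{n\log N}{N\sqrt\theta}}+\sqrt{\frac\rho\theta}\right).
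\]
\end{theorem}

\begin{proof}
Call the four terms $T_1,\dots,T_4$, and fix a large constant $C_*$. We construct a gap of order
\begin{itemize}
\item $T_2$ when $T_3\le C_*T_2$ (Part 1);
\item $T_3$ when $T_3>C_*T_2$ (Part 3);
\item $T_4$ when $T_4\ge C_*(T_2+T_3)$ (Part 4);
\item $T_1$ when $T_1\ge C_*(T_2+T_3)$ (Part 5).
\end{itemize}
One of these is always of the order of the largest term. All instances have $\bar M\le3$ and satisfy the assumptions with $\kappa=100$. Unused variables are fixed at zero, and $\hP=\PP_N$ except in Part 4. In Parts 1, 3, and 4 we find a poor local minimizer, which gives a constant SCA run.

\medskip\noindent\textbf{Part 1: the radius term.}
Let $\xi=(D,0)$ with $D$ uniform on $[-3/4,1/4]$. Take
\[
g=x_1\xi_1+\xi_2-x_2,\qquad\X=[1/4,1]\times[-1,1],\qquad c^\top x=x_2-\tfrac34\sqrt{2\theta}\,x_1 .
\]
Then $\nu\equiv1$ and $q_x(\alpha)=x_1(\eps-\alpha)-x_2$. Let $\hat q(u)$ be the empirical $(1-u)$-quantile of $D$. By the quantile formula for CVaR, $x$ is feasible if and only if
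\[
x_2\ge f(x_1):=\min_{0\le\alpha<\eps}\frac{\theta+x_1\int_\alpha^\eps\hat q(u)\,du}{\eps-\alpha}.
\]
The function $f$ is concave. If $\hat q(u)$ is replaced by $\eps-u$, it equals $\sqrt{2\theta x_1}$ for $\theta\le1/128$. In the present case $\sqrt\theta\ge(\delta/C_*^2)^{1/3}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the replacement changes $f$ by $o(\sqrt\theta)$ with probability $1-o(1)$.

At $x_1=\frac14,\frac49,1$, the cost along the graph of $f$ is therefore $\sqrt{2\theta}$ times $\frac5{16},\frac13,\frac14$, up to $o(\sqrt\theta)$. By concavity, $(\frac14,f(\frac14))$ is a local minimizer. Its gap is at least $\sqrt\theta/16$.

\medskip\noindent\textbf{Part 2: barriers in Example~\ref{ex:loc}.}
The remaining parts use Example~\ref{ex:loc} with $K\le n-1$. Write $P_i(J)=\PP_N\{L=i,\ D\in J\}$, and define $\widehat P_i$ from $\hP$ in the same way. Bernstein's inequality and a union bound over a grid of mesh $1/N$ show that, with probability $1-o(1)$,
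\begin{equation}\label{disc}
\big|P_i(J)-p_i|J|\big|\le C\Big(\sqrt{p_i|J|\log N/N}+\log N/N\Big)
\end{equation}
for all $i$ and all intervals $J\subseteq[0,1]$.

In every construction, $\widehat P_0=P_0$ and the mass moved is at most $\sqrt\theta$. Summing \eqref{disc} over $i$ gives $\hP\{g>-s\}=1-\bar x+s+O(\sqrt\theta+\sqrt\delta)$ for $s\in[0,1/2]$. By \eqref{budget}, $x$ is feasible if and only if, for some $t\ge0$,
\[
\Psi(x,t):=\theta+\int_0^t\big(\hP\{g(x,\xi)>-s\}-\eps\big)ds\le0 .
\]
So feasibility implies $\bar x\ge\frac34-C(\sqrt\theta+\sqrt\delta)$. Conversely, $\bar x\ge\frac34+C(\sqrt\theta+\sqrt\delta)$ implies feasibility, with $t=\sqrt\theta$. Comparing with a feasible point that has $x_i=0.7$ for all $i\ge1$, we find that
\begin{equation}\label{gap}
x\text{ feasible and }\min_{i\ge1}x_i\ge0.74\quad\Longrightarrow\quad c^\top x-v^*\ge\frac\tau{50}-C(\sqrt\theta+\sqrt\delta).
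\end{equation}
Since $\sqrt\delta=T_3\theta^{1/4}$, the right side is at least $\tau/100$ in each part below, once $C_*$ is large and $\theta_0$ is small.

Given levels $l_i\in[0.75,0.76]$, let $x$ solve \eqref{drccp} with the extra constraints $x_i\ge l_i$ for $i\ge1$. If none of them is active, $x$ is a local minimizer of \eqref{drccp}, and \eqref{gap} applies. We now give a condition that guarantees this.

We have $x_0\ge0.69$. Hence $\Theta(x)=\theta$, since otherwise $x_0$ could be lowered. Let $t=\beta_x-\gamma_x$. Then $\Psi(x,t)=0$ and $\hP\{g>-t\}\le\eps\le\hP\{g\ge-t\}$, so
\[
\tfrac t2\,\hP\{-t<g\le-t/2\}\le\theta\le t\,\hP\{-t\le g\le0\}.
\]
Because $\sqrt\theta\ge\delta$ and $n\ge n_0$, \eqref{disc} gives $P_0(J)\ge|J|/4$ whenever $|J|\ge\sqrt\theta$. The left inequality then yields $t\le5\sqrt\theta$. By \eqref{disc}, the probability on the right is at most $C\sqrt\theta$. Thus
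\begin{equation}\label{twidth}
\sqrt\theta/C\le t\le5\sqrt\theta .
\end{equation}
Suppose that $\tau\ge CT_3/\sqrt n$ for a large enough $C$. Then \eqref{disc} and \eqref{twidth} give $P_0(J)\le(1+\tau)t/2$ for all intervals of length $t$. Suppose also that, for some $w\in(0,0.01]$ and all $i\ge1$,
\begin{equation}\label{barrier}
\int_0^t\widehat P_i(l_i-s,\,l_i+w-s]\,ds=\int_0^w\widehat P_i(l_i+s-t,\,l_i+s]\,ds\ge(1+5\tau)\frac{tw}{2K}.
\end{equation}
The equality here is Fubini's theorem.

If $x_i=l_i$, raise $x_i$ by $w$ and lower $x_0$ by $w'=(1+2\tau)w/K$. The new point satisfies all bounds, and the cost falls by $\tau w/(2K)$. The first move lowers $\Psi(\cdot,t)$ by the integral in \eqref{barrier}. By the same Fubini identity, the second move raises it by at most
\[
(1+\tau)\frac{tw'}2\le(1+5\tau)\frac{tw}{2K}.
\]
The new point is feasible and cheaper, a contradiction. So no extra constraint is active.

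\medskip\noindent\textbf{Part 3: the sampling term.}
Take $K=n-1$, $\tau=T_3/100$, and $w=5\sqrt\theta$. The condition $\tau\ge CT_3/\sqrt n$ holds for $n\ge n_0$. In this case $\sqrt\theta\le\delta^{1/3}$ and $\tau\ge\delta^{1/3}/100$. Since $t\le w$, it suffices to find $l_i$ such that every half-open subinterval of $(l_i-w,l_i+w]$ of length $w$ has $P_i$-mass at least $(1+5\tau)w/(2K)$.

Extend the sample to an infinite sequence and keep its first $N'$ terms, where $N'$ is an independent Poisson variable with mean $N-N^{0.6}$. Then $N'\le N$ with probability $1-o(1)$. The kept demands at location $i$ form a Poisson process $\Pi$ of rate $\Lambda=(N-N^{0.6})/(2K)$. For large $N$,
\[
2\cdot10^{-4}\log N\le\tau^2\Lambda w\le5\cdot10^{-4}\log N .
\]
For a candidate level $l$, let $E_l$ be the event that
\[
\big|\Pi(l-w,\,l-w+s]-(1+8\tau)\Lambda s\big|\le\tau\Lambda w\qquad\text{for all }s\in[0,2w].
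\]
On $E_l$, each subinterval of length $w$ contains at least $(1+6\tau)\Lambda w$ points. This is enough, because $N^{-0.4}=o(\tau)$.

If the rate on the window were $(1+8\tau)\Lambda$, Kolmogorov's maximal inequality would give $E_l$ probability $1-O(1/\log N)\ge1/2$. The likelihood ratio of this change of rate has second moment $\exp(128\tau^2\Lambda w)\le N^{0.064}$. By the Cauchy--Schwarz inequality, $E_l$ has probability at least $N^{-0.064}/4$.

Since $n\le\sqrt N$ and $\sqrt\theta\le\delta^{1/3}$, there are at least $N^{1/7}$ candidates in $[0.75,0.76]$ with disjoint windows. Their events are independent. A union bound shows that every location has a suitable $l_i$ with probability $1-o(1)$.

\medskip\noindent\textbf{Part 4: the perturbation term.}
Take $K=1$ and $\tau=c_2T_4$ for a small constant $c_2$. For large $C_*$ we have $\tau\ge CT_3$, and \eqref{disc} gives
\begin{equation}\label{fine}
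1/N\le\tau\sqrt\theta,\qquad\big|P_i(J)-|J|/2\big|\le\tau\sqrt\theta\quad\text{whenever }|J|\le10\sqrt\theta .
\end{equation}
Let $l_1=0.75$ and $w=30\tau\sqrt\theta$. Obtain $\hP$ by moving every demand at location $1$ that lies in $(l_1,l_1+2w]$ to $l_1$. The mass moved is at most $2w\le\sqrt\theta$, and the transport cost is at most $4w^2\le\rho$.

By \eqref{twidth}, $w<t$ for small $c_2$. So for $s\in[0,w]$,
\[
\widehat P_1(l_1+s-t,\,l_1+s]=P_1(l_1+s-t,\,l_1+2w]\ge\frac{t+w}2-\tau\sqrt\theta\ge(1+5\tau)\frac t2 .
\]
This proves \eqref{barrier}.

\medskip\noindent\textbf{Part 5: the iteration term.}
Take $K=1$ and $\tau=c_2T_1$, so that \eqref{fine} holds again. Let $H_i(z)=\E_N[\I\{L=i\}(D-z)_+]$. At a feasible $x$, every linearization has the form
\[
\ell(y)=\sum_{i=0}^1\big[H_i(x_i)-\pi_i(y_i-x_i)\big],\qquad\text{where }|\pi_i-P_i(x_i,1]|\le1/N .
\]
Put $\mathfrak m=\eps-\pi_0-\pi_1$ and $B_i(z)=H_i(z)-H_i(x_i)+\pi_i(z-x_i)$. Suppose that $\mathfrak m\in[\sqrt\theta,3\sqrt\theta]$. By the minimization formula for CVaR, $G_1(y)\le\ell(y)$ if and only if $y=u+t\one$ for some $u$ and $t$ with
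\[
\mathfrak m\,t\ge\theta+B_0(u_0)+B_1(u_1).
\]
Ignore the bounds on $y$ for the moment. After eliminating $t$, the subproblem separates in $u_0$ and $u_1$. Up to $O(1/N)$, its optimality conditions are
\[
P_0(u_0,x_0]=\frac{\mathfrak m}{2+\tau},\qquad P_1(u_1,x_1]=\frac{(1+\tau)\mathfrak m}{2+\tau}.
\]
By \eqref{fine}, $x_i-u_i=\mathfrak m+O(\tau\sqrt\theta)$ and $B_i(u_i)=\mathfrak m^2/4+O(\tau\theta)$. The value of $\mathfrak m$ at the next iterate $y$ is
\[
\mathfrak m^+=\sum_iP_i(u_i,y_i]+O(1/N)=t+O(\tau\sqrt\theta)=\frac\theta{\mathfrak m}+\frac{\mathfrak m}2+O(\tau\sqrt\theta).
\]
For small $c_2$, this again lies in $[\sqrt\theta,3\sqrt\theta]$. Moreover,
\[
y_1-y_0=u_1-u_0=x_1-x_0+O(\tau\sqrt\theta).
\]
Start from a point with $x_0=x_1$ and $\mathfrak m\in[2\sqrt\theta,3\sqrt\theta]$. It is feasible, because $\Theta(x)=\mathfrak m^2/2+O(\tau\theta)\ge\theta$. During the first $k$ steps, $|x_1-x_0|=O(k\tau\sqrt\theta)=O(c_2)\le0.01$. Also $\bar x=\frac34+O(\sqrt\theta+\sqrt\delta)$, since $\mathfrak m=O(\sqrt\theta)$.

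All the unconstrained minimizers therefore lie inside $\X$, so they are the SCA iterates. In particular $x_1^{(k)}\ge0.74$, and \eqref{gap} completes the proof.
\end{proof}

\appendix
\section{Log-Concave Distributions and an Example}\label{app:lc}

A log-concave density on $\R$ or $\R^2$ with mean zero and identity covariance is bounded by $Ce^{-\|z\|_2/C}$, with an absolute constant $C$ \citep[Theorem~2]{ks}. Let $U$ and $V$ be affine functions of a log-concave vector, where $U$ has standard deviation at least $1/C$ and $\|V\|_{L^2}\le C$. Express $V$ through the standardized $U$ and, if needed, one uncorrelated standardized variable. The coefficients are bounded by $C$. Integrating the density bound gives, for every interval $J$,
\begin{equation}\label{env}
\E\big[\I\{U\in J\}e^{|V|/C'}\big]\le C'\min\{|J|,1\},
\end{equation}
where $C'$ depends only on $C$.

\begin{proof}[Proof of Proposition~\ref{prop:lc}]
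In this proof the constants depend on $\eps$, $I$, and $\kappa_0$. Comparing with an independent copy gives $\operatorname{Var}M^x\le\sum_i\operatorname{Var}Z_i^x\le C$. Zero is the $(1-\eps)$-quantile of $M^x$, so Chebyshev's inequality gives $\|M^x\|_{L^2}\le C$. Since $|Z_i^x-M^x|\le\sum_j|Z_i^x-Z_j^x|$, we also have $\|Z_i^x\|_{L^2}\le C$.

Apply \eqref{env} with $V=Z_i^y$ and sum over $i$. For large $\kappa$ this proves Assumption~\ref{as:reg}(b). Taking $J=\R$ and using Jensen's inequality proves part (a).

Pr\'ekopa's theorem states that $(x,z)\mapsto\PP\{g(x,\xi)\le z\}$ is log-concave when $\PP$ is log-concave and $g$ is jointly convex \citep{prekopa}. With $x$ fixed, it shows that the distribution function $F$ of $M^x$ is log-concave. Hence $a\mapsto F^{-1}(e^a)$ is convex. By Chebyshev's inequality, it is bounded by $C$ on a fixed interval around $\log(1-\eps)$. It is therefore $C$-Lipschitz on a smaller interval, which proves part (c).

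If every $a_i$ is constant, the same theorem shows that the epigraph of $x\mapsto q_x(\alpha)$ is convex. In case (ii), center $\xi$. For $\alpha\le1/2$, the set $\{v:\PP\{v^\top\xi\le1\}\ge1-\alpha\}$ is convex \citep{lls,bobkov}. Its gauge is $Q_\alpha$, so $q_x(\alpha)=Q_\alpha(a_1(x))-b_1(x)$ is convex.
\end{proof}

\begin{example}
The assumptions also cover the contaminated return distribution in Section~4.1 of \citet{wjs}, which is not log-concave. There $g=1-\xi^\top x$, the decisions satisfy $x\ge0$ and $x\neq0$, and $\eps\in\{0.1,0.2\}$. With probability $0.92$, $\xi$ is uniform on $[0.8,1.5]^n$. Otherwise each component is also multiplied by an independent factor uniform on $[0.02,0.2]$.

For every $x$, each contaminated scenario has a larger value of $g$ than each clean one. For $\alpha\in(0.08,0.54)$, $q_x(\alpha)$ is therefore the clean quantile at level $(\alpha-0.08)/0.92$. Proposition~\ref{prop:lc} gives Assumptions~\ref{as:convex}(a) and~\ref{as:reg}(c). The remaining conditions hold for an instance-dependent $\kappa$, because the support and marginal densities are bounded and a large portfolio is strictly safe. \hfill$\diamond$
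\end{example}

\section{Concentration Bounds}\label{app:conc}

Throughout, $\delta\le1$. We use three tools.

\medskip\noindent\textbf{Neighborhoods of random width.}
Let $\Gamma\ge0$ satisfy $\E[\I\{U\in J\}e^{\Gamma/C}]\le C|J|$ for all intervals $J$. Splitting according to $j-1\le\Gamma<j$ gives, for $b\ge0$,
\begin{equation}\label{wedge}
\E\big[\I\{\operatorname{dist}(U,J)\le b\Gamma\}e^{\Gamma/(2C)}\big]\le\sum_{j\ge1}e^{-(j-1)/(2C)}\,C(|J|+2bj)\le C'(|J|+b).
\end{equation}

\medskip\noindent\textbf{A norm comparison.}
Let $\mathcal V$ be the span of $\one$ and $\{Z^x:x\in\X\}$, viewed as functions on the support of $\PP$. Its dimension is at most $n+2$. Give it the norm $\|V\|_*=\inf\{a>0:\E e^{\|V\|_\infty/a}\le2\}$, so that $\|Z^x\|_*\le\kappa$.

If $\|V\|_*=1$, then $\E_N\|V\|_\infty>a$ has probability at most $2^Ne^{-aN}$. Take a union bound over a $\frac12$-net of the unit sphere, which has at most $5^{n+2}$ points. Outside an event of probability $N^{-n}/5$,
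\begin{equation}\label{norm}
\E\|V\|_\infty+\E_N\|V\|_\infty\le C\|V\|_*\qquad\text{for all }V\in\mathcal V .
\end{equation}

\medskip\noindent\textbf{A uniform Bernstein inequality.}

\begin{lemma}\label{lem:bern}
Let the functions $f_\vartheta$ be indexed by a subset of a ball of radius $C$ in a normed space of dimension at most $Cn$. Suppose that, for some random variables $\Gamma_\vartheta\ge0$ and events $E_\vartheta$,
\[
|f_\vartheta|\le b_\vartheta\Gamma_\vartheta\I_{E_\vartheta},\qquad\E\big[\I_{E_\vartheta}e^{\Gamma_\vartheta/C}\big]\le Cw_\vartheta ,
\]
where $b_\vartheta,w_\vartheta\in[0,C]$ are $C$-Lipschitz in $\vartheta$. Outside an event of probability $N^{-n}/5$, the following holds. If $\vartheta\mapsto f_\vartheta$ is $C$-Lipschitz in both $L^1(\PP)$ and $L^1(\PP_N)$, then
\[
|(\E_N-\E)f_\vartheta|\le C'b_\vartheta\big(\sqrt{w_\vartheta\delta}+\delta\big)+C'N^{-6}\qquad\text{for all }\vartheta .
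\]
\end{lemma}

\begin{proof}
Fix $\vartheta$ with $b_\vartheta>0$, and let $f=f_\vartheta/b_\vartheta$. Then $\E[f^2e^{|f|/(2C)}]\le C'w_\vartheta$. From $e^a\le1+a+a^2e^{|a|}$,
\[
\log\E e^{s(f-\E f)}\le C's^2w_\vartheta\qquad\text{for }|s|\le1/(2C).
\]
By Chernoff's bound, $|(\E_N-\E)f|\le C'(\sqrt{w_\vartheta a/N}+a/N)$ with probability at least $1-2e^{-a}$.

The index set has an $N^{-12}$-net of size at most $e^{C'n\log N}$. Taking $a$ to be a large multiple of $n\log N$ proves the bound on the net. Passing to a nearest net point changes both sides by at most $C'N^{-6}$.
\end{proof}

In each application, $\vartheta$ consists of two elements of $\mathcal V$ and a few bounded scalars. The two $L^1$ Lipschitz conditions then follow from \eqref{norm}.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $\Gamma=\|Y\|_\infty$. For an interval $J$, let $E(J)$ be the event that $\operatorname{dist}(Z_i,J)\le\mu\Gamma$ for some $i$, or $|Z_i-Z_j|\le2\mu\Gamma$ for some $i\ne j$. By Assumption~\ref{as:reg}(b) and \eqref{wedge},
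\[
\E\big[\I_{E(J)}e^{\Gamma/C}\big]\le C(|J|+\mu).
\]
Outside $E(\{z\})$, the function $h_z$ is affine between $Z-\mu Y$ and $Z+\mu Y$. Therefore
\[
\big|h_z(Z\pm\mu Y)-h_z(Z)\mp\mu\I\{M>z\}Y_{i^*}\big|\le2\mu\Gamma\,\I_{E(\{z\})}.
\]
Taking expectations at $z=\gamma$ and $z=\beta$ proves (a).

The same inequality shows that $\varphi=0$ outside $E([\gamma,\beta])$, and $|\varphi|\le2\mu\Gamma$ everywhere. For finite $\beta$, apply Lemma~\ref{lem:bern} with $b_\vartheta=2\mu$ and $w_\vartheta=\min\{1,\beta-\gamma\}+\mu$. For $\beta=\infty$, apply it with the sure event and $w_\vartheta=1$. In both cases $N^{-6}\le\mu\delta$. Together with \eqref{norm}, this proves (b) for $\PP_N$ outside three events of probability $N^{-n}/5$.

Finally, each $Z_i^x$ is $1$-Lipschitz in $\xi$. So $\|Y\|_\infty$ is $1$-Lipschitz and $\varphi$ is $6$-Lipschitz. Replacing $\PP_N$ by $\hP$ changes their means by at most $\rho$ and $6\rho$.
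\end{proof}

\begin{lemma}\label{lem:second}
Suppose that Assumption~\ref{as:curv} and \eqref{norm} hold. Outside an event of probability $\frac25N^{-n}$, inequalities \eqref{chi} and \eqref{lip} hold for all $x,y\in\X$, all thresholds in $[-1,1]$, and all $\mu\in(0,1/2]$.
\end{lemma}

\begin{proof}
Let $\Gamma=\kappa+|(v-v')^\top\xi|/d$, with $\Gamma=\kappa$ if $d=0$. Since $Q_\eps$ is $\kappa$-Lipschitz, both $|A-A'|$ and $|B-B'|$ are at most $r\Gamma$. By \eqref{env}, inequality \eqref{wedge} applies to $U=Z$ and this $\Gamma$.

If $|A|>r\Gamma$, then $A$, $A'$, and $A\pm\mu A'$ have the same sign, and the first bracket of $\chi$ vanishes. Otherwise $|A'|\le2r\Gamma$. The same holds for $B$ and the second bracket. Hence
\[
|\chi|\le8\mu r\Gamma\,\I\{\min(|A|,|B|)\le r\Gamma\}.
\]
Lemma~\ref{lem:bern} with $b_\vartheta=8\mu r$ and $w_\vartheta=r$ bounds $|(\E_N-\E)\chi|$ by the last two terms of \eqref{chi}.

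Next, $(A+\mu A')_+-A_+-\mu A'\I\{A>0\}$ is at most $\mu|A'|\I\{|A|\le\mu|A'|\}$. On this event, $|A'|\le2|A-A'|\le2r\Gamma$. By \eqref{wedge}, its expectation is at most $C\mu^2r^2$. The terms in $B$ are treated in the same way. Thus $\E\chi\le\mu\Phi+C\mu^2r^2$, which proves \eqref{chi}.

Inequality \eqref{lip} is Lemma~\ref{lem:bern} with $b_\vartheta=d+|z-z'|$, the sure event, and $w_\vartheta=1$.
\end{proof}

\end{document}
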